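\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Ka}{K_{\mathrm a}}
\newcommand{\Ks}{K_{\mathrm s}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Removing Domination from Scalar Mean-Field FBS$\Delta$Es with Deterministic Coefficients: A Tail Criterion and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the domination--coercivity hypothesis can be removed from the solvability theory of fully coupled mean-field forward--backward stochastic difference equations. The systems considered are scalar, with deterministic Lipschitz coefficients, first-moment interaction, and i.i.d.\ innovations. Monotonicity alone guarantees existence for all such systems if and only if the innovation is unbounded both above and below. Thus existence with Gaussian innovations needs no domination, whereas a one-step binary system can be unsolvable. We bound the best a priori constant in terms of the coercivity parameter $\mu$ and the lighter tail of the innovation. For Lipschitz bound at least $4$ and long horizons, a lower bound of the same form holds. In the Gaussian case it shows that the best $\mu$-independent constant is doubly exponential in the horizon. Uniqueness and stability behave differently. For every innovation law, every horizon $N\ge2$, and every sufficiently large Lipschitz bound, some monotone system has infinitely many solutions, and the best stability constant under forward domination has exact order $\mu^{-6}$ as $\mu\downarrow0$.
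\end{abstract}

\section{Introduction}

Monotonicity methods for coupled forward--backward systems go back to Hu and Peng~\cite{HP} and Peng and Wu~\cite{PW}. They combine a sign condition on the coefficients with strict coercivity in some of the variables. Yu~\cite{Yu} allowed the coercivity to degenerate, provided that it dominates the coupling, and Tian and Yu~\cite{TY} treated mean-field equations in this way. For forward--backward stochastic difference equations (FBS$\Delta$Es), the monotone theory was developed by Ji and Liu~\cite{JL} and the dominated theory by Niu et al.~\cite{Niu}. Recent extensions allow delayed laws~\cite{Wang} and, in continuous time, nonlinear domination~\cite{Wu}. These nonlinear solvability theorems all retain some form of coercivity or domination.

A second line of work suggests that less is needed in dimension one. Ma, Wu, Zhang, and Zhang~\cite{MWZZ} used decoupling fields to weaken the monotonicity conditions for scalar equations without mean-field terms. Hua and Luo~\cite{HL} extended that method to mean-field systems whose drift, driver, and terminal map are linear in the individual variables. In another direction, Carmona and Delarue~\cite{CD} proved existence under boundedness and nondegeneracy assumptions and gave a non-monotone example of nonuniqueness.

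The closest antecedent of this paper is the theorem of Zheng, Meng, and Tang~\cite{ZMT}. For nonlinear FBS$\Delta$Es with first-moment interaction, it derives existence, uniqueness, an a priori bound, and a stability bound from monotonicity and one domination direction. In the forward direction the strength of that hypothesis is a parameter $\mu>0$. The innovations enter only through their first two conditional moments, and both examples in~\cite{ZMT} are scalar. We ask which of the four conclusions survive for scalar systems when $\mu$ tends to zero.

The answer depends on the innovation $w$ through its lighter tail,
\begin{equation}\label{eq:tau}
\tau(r)=\min\bigl\{\E[|w|;\,w>r],\ \E[|w|;\,w<-r]\bigr\}.
\end{equation}
For scalar systems with deterministic $L$-Lipschitz coefficients, i.i.d.\ innovations, and horizon $N$, we establish the following. Monotonicity is always tested on an atomless probability space.
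\begin{itemize}
\item[(N1)] \emph{Existence.} Every monotone system is solvable if and only if $\tau(r)>0$ for all $r$. No coercivity, domination, boundedness, or nondegeneracy of the diffusion coefficient is assumed.
\item[(N2)] \emph{A priori bound.} For $L\ge4$ and large $N$, the best constant lies, up to a factor $3$, between the values of $r/(\mu^3+\tau(r))^2$ at two levels $r$ that are exponential in $N$.
\item[(N3)] \emph{Uniqueness.} For $N\ge2$, no innovation law makes monotonicity sufficient for uniqueness.
\item[(N4)] \emph{Stability.} For every law, $N\ge2$, and large $L$, the best constant has order $\mu^{-6}$. In particular, the dependence through $\mu^{-2}$ reported in~\cite{ZMT} cannot be read as a bound $O(\mu^{-2})$ (Remark~\ref{rem:exponent}).
\end{itemize}
Table~\ref{tab:scope} compares the two regimes. The two estimates share one constant in~\cite{ZMT}, but for Gaussian innovations one stays bounded as $\mu\downarrow0$ and the other does not.

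\begin{table}[ht]
\centering\small
\caption{Worst-case behavior of the scalar class, for fixed large $N$ and $L$.}\label{tab:scope}
\begin{tabular}{lll}
\hline
Conclusion of~\cite{ZMT} & $w$ bounded above or below & $w$ unbounded on both sides\\
\hline
Existence without domination & fails & holds\\
A priori constant as $\mu\downarrow0$ & order $\mu^{-6}$ & bounded\\
Uniqueness without domination & fails & fails\\
Stability constant as $\mu\downarrow0$ & order $\mu^{-6}$ & order $\mu^{-6}$\\
\hline
\end{tabular}
\end{table}

The obstruction is the map $X\mapsto \E X-(\E X)^2/X$. On random variables $X\ge\frac12\E X>0$ it is monotone, and its value is orthogonal to $X$. It therefore acts like a rotation, although $X$ is scalar. This is possible because $X$ has one sign. The technical core of the paper, inequality~\eqref{eq:reflection}, shows that no monotone system can imitate such a rotation once the state reaches far enough in both directions.

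Section~\ref{sec:form} fixes the setting, and Section~\ref{sec:results} states the results. Section~\ref{sec:proofs} contains the proofs. Section~\ref{sec:tree} works out a binary example, Section~\ref{sec:scope} discusses the restrictions, and Section~\ref{sec:conclusion} concludes.

\section{System Formulation and Hypotheses}\label{sec:form}

Let $(\Omega,\F,\mathbb P)$ be atomless. Let $w_0,\dots,w_{N-1}$ be independent copies of a real random variable $w$ with $\E w=0$ and $\E w^2=1$. The law of $w$ may have atoms. Put $\F_k=\sigma(w_0,\dots,w_k)$, with $\F_{-1}$ trivial. We write $\|\cdot\|$ for the $L^2$ norm, and a hat for the difference of two quantities.

\subsection{The recursion and its duality identity}

The system of~\cite{ZMT} is
\begin{equation}\label{eq:system}
\begin{cases}
x_{k+1}=b(k,\theta_k,\E\theta_k)+\sigma(k,\theta_k,\E\theta_k)w_k,\\
y_k=-f(k+1,\theta_k,\E\theta_k),\qquad 0\le k<N,\\
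x_0=\Lambda(y_0),\qquad y_N=\Phi(x_N,\E x_N).
\end{cases}
\end{equation}
The unknowns $x_k,y_k$ are real, square integrable, and $\F_{k-1}$-measurable. Here
\[
\theta_k=(x_k,p_k),\qquad
p_k=(y'_{k+1},z'_{k+1})=\E[y_{k+1}(1,w_k)\mid\F_{k-1}].
\]
Bessel's inequality gives $\|p_k\|\le\|y_{k+1}\|$.

Write $x_{k+1}=b_k+\sigma_kw_k$ with $\F_{k-1}$-measurable $b_k,\sigma_k$. For $k<N$ set
\[
\theta_k^*=(y_k,-b_k,-\sigma_k),\qquad
T_k=-\bigl(f(k+1,\cdot,\cdot),\,b(k,\cdot,\cdot),\,\sigma(k,\cdot,\cdot)\bigr).
\]
At the terminal time set $\theta_N=x_N$, $\theta_N^*=y_N$, and $T_N=\Phi$. Then~\eqref{eq:system} reads
\[
x_0=\Lambda(y_0),\qquad \theta_k^*=T_k(\theta_k,\E\theta_k)\quad(0\le k\le N).
\]
Since $\theta_k^*\cdot\theta_k=x_ky_k-\E[x_{k+1}y_{k+1}\mid\F_{k-1}]$ for $k<N$, we have the usual duality identity
\begin{equation}\label{eq:duality}
x_jy_j=\sum_{k=j}^N\E[\theta_k^*\cdot\theta_k\mid\F_{j-1}].
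\end{equation}
It does not involve the coefficients, so it also holds for differences of solutions.

\begin{assumption}[Lipschitz continuity and monotonicity]\label{ass:mon}
The coefficients are deterministic. The map $\Lambda$ is nonincreasing and $L$-Lipschitz. The increments of each component of $T_k(\theta,m)$ are at most $L(|\widehat\theta|+|\widehat m|)$ in absolute value. For $0\le k\le N$ and all square-integrable $\Theta,\bar\Theta$ on $\Omega$,
\begin{equation}\label{eq:mon}
\E\bigl[\bigl(T_k(\Theta,\E\Theta)-T_k(\bar\Theta,\E\bar\Theta)\bigr)\cdot\widehat\Theta\bigr]\ge0.
\end{equation}
\end{assumption}

\begin{assumption}[Forward domination with parameter $0<\mu\le1$]\label{ass:dom}
There are deterministic matrices $M,B_k,C_k,\widetilde B_k,\widetilde C_k$ of norm at most $1/2$ with the following properties. For $\widehat\Theta=(\widehat X,\widehat Y,\widehat Z)$ and $k<N$, put
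\[
\mathcal B_k=B_k(\widehat Y-\E\widehat Y)+C_k(\widehat Z-\E\widehat Z)+\widetilde B_k\E\widehat Y+\widetilde C_k\E\widehat Z.
\]
\begin{itemize}
\item[(i)] The initial map satisfies $|\widehat\Lambda|\le|M\widehat y|/\mu$ and $\widehat\Lambda\,\widehat y\le-\mu|M\widehat y|^2$.
\item[(ii)] If $\widehat X=0$, the increments of $b(k,\Theta,\E\Theta)$ and $\sigma(k,\Theta,\E\Theta)$ have $L^2$ norm at most $\|\mathcal B_k\|/\mu$.
\item[(iii)] The left side of~\eqref{eq:mon} is at least $\mu\|\mathcal B_k\|^2$.
\end{itemize}
\end{assumption}

Let $\mathcal C_0(N,L)$ be the class of systems satisfying Assumption~\ref{ass:mon}. Let $\mathcal C_\mu(N,L)$ be the subclass that also satisfies Assumption~\ref{ass:dom}. The latter systems fall under Case~A of~\cite{ZMT} in the first orientation, and the bound $1/2$ implies the size condition imposed there. From \cite[Theorem~1]{ZMT} we use only that \emph{every system in $\mathcal C_\mu(N,L)$ with $\mu>0$ has a solution}. In all constructions below, $\mathcal B_k=\beta(\widehat Y,\widehat Z)$ for some $0\le\beta\le1/2$. This corresponds to $B_k=\widetilde B_k=(\beta,0)^\top$ and $C_k=\widetilde C_k=(0,\beta)^\top$.

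\subsection{The two optimal constants}

Put
\[
S(x,y)=\sum_{k=0}^N\bigl(\|x_k\|^2+\|y_k\|^2\bigr),\qquad
I=\Lambda(0)^2+\sum_{k=0}^N|T_k(0,0)|^2.
\]
If $(\bar x,\bar y)$ solves~\eqref{eq:system} for any other deterministic Lipschitz coefficients $(\bar\Lambda,\bar T)$, put
\[
\widehat I=|(\Lambda-\bar\Lambda)(\bar y_0)|^2+\sum_{k=0}^N\|(T_k-\bar T_k)(\bar\theta_k,\E\bar\theta_k)\|^2.
\]
For $\mu\in[0,1]$, let $\Ka(N,L,\mu)$ and $\Ks(N,L,\mu)$ be the least constants for which
\[
S(x,y)\le\Ka I,\qquad S(x-\bar x,y-\bar y)\le\Ks\widehat I
\]
hold for all solutions $(x,y)$ of all systems in $\mathcal C_\mu(N,L)$. They are infinite if no constant works. These are the a priori and stability estimates of~\cite{ZMT}. Comparison with zero coefficients gives $\Ka\le\Ks$.

Throughout, $C$ denotes a constant depending only on $L$, and $A$ denotes a constant of the form $C^N$. Both may increase from line to line. Neither depends on $\mu$ or on the law of $w$.

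\section{Main Results}\label{sec:results}

\subsection{Solvability criterion and optimal constants}

All statements refer to the setting of Section~\ref{sec:form}.

\begin{theorem}[Tail criterion]\label{thm:criterion}
If $w$ is unbounded above and below, then for all $N$ and $L$ every system in $\mathcal C_0(N,L)$ has a solution, and $\Ka(N,L,0)<\infty$. If $w$ is bounded above or below, then for every $N\ge1$ there is an $L$ such that some system in $\mathcal C_0(N,L)$ has no solution.
\end{theorem}

For the quantitative form, define
\[
\mathcal K_\mu(r)=\frac{r}{(\mu^3+\tau(r))^2}\in(0,\infty],\qquad r>0.
\]
This function is nondecreasing in $r$.

\begin{theorem}[A priori constant]\label{thm:apriori}
Let $\mu\in[0,1]$.
\begin{itemize}
\item[(i)] There is $C=C(L)$ such that $\Ka(N,L,\mu)\le\mathcal K_\mu(C^N)$ for all $N$. If $\tau(C^N)>0$, every system in $\mathcal C_0(N,L)$ has a solution.
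\item[(ii)] Let $L\ge4$ and $r=L^{2N-2}/24$. Suppose that $\E[w^2;|w|\le r]\ge1/2$, as holds for all large $N$. Then $\Ka(N,L,\mu)\ge\frac13\mathcal K_\mu(r)$. If also $\tau(r)=0$, some system in $\mathcal C_0(N,L)$ has no solution.
\end{itemize}
\end{theorem}

\begin{theorem}[Uniqueness and stability]\label{thm:stability}
For every law of $w$ there are $L_0,\mu_0>0$ such that the following holds for $N\ge2$ and $L\ge L_0$. Some system in $\mathcal C_0(N,L)$ has infinitely many solutions, and
\[
c\,\mu^{-6}\le\Ks(N,L,\mu)\le C^N\mu^{-6}\qquad(0<\mu\le\mu_0),
\]
where $c>0$ depends only on $N$ and the law of $w$.
\end{theorem}

\begin{corollary}\label{cor:laws}
Fix $L\ge4$ and let $\overline K_N=\sup_{0<\mu\le1}\Ka(N,L,\mu)$.
\begin{itemize}
\item[(i)] If $w$ is Gaussian, then $\overline K_N<\infty$ and $\log\log\overline K_N\asymp N$ as $N\to\infty$.
\item[(ii)] If $\mathbb P(\pm w>r)\asymp r^{-\alpha}$ as $r\to\infty$, with $\alpha>2$, then $\log\overline K_N\asymp N$ as $N\to\infty$.
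\item[(iii)] If $w$ is bounded above or below, then $\Ka(N,L,\mu)\asymp\mu^{-6}$ for each fixed large $N$.
\end{itemize}
\end{corollary}

\begin{proof}
For large $N$, Theorem~\ref{thm:apriori} gives $\frac13\mathcal K_0(L^{2N-2}/24)\le\overline K_N\le\mathcal K_0(C^N)$. In~(i), $\mathcal K_0(r)=2\pi re^{r^2}$. In~(ii), $\mathcal K_0(r)\asymp r^{2\alpha-1}$. In~(iii), $\mathcal K_\mu(r)=r\mu^{-6}$ for large $r$.
\end{proof}

\subsection{A monotone map orthogonal to its argument}

\begin{example}\label{ex:terminal}
For a nonempty compact set $D\subset[0,2]$, let $\phi_D(x,m)=\min_{t\in D}(t^2x-2tm)$. Both
\[
m+\phi_D(x,m)\qquad\text{and}\qquad m+\max\{\phi_D(x,m),-2\}
\]
vanish at the origin and are admissible terminal maps in Assumption~\ref{ass:mon} with $L=4$. For $D=[0,2]$, call them $\Psi$ and $\Psi^\flat$. The map $\Psi$ is positively homogeneous, and
\begin{equation}\label{eq:Psi}
\Psi(x,m)=m-\frac{m^2}{x}\quad\Bigl(x\ge\frac m2>0\Bigr),\qquad
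\Psi^\flat(x,1)=1-\frac1{\max\{x,1/2\}}\quad(x\in\R).
\end{equation}
\end{example}

\begin{proof}[Verification]
Both maps are formed by minima and maxima of affine functions whose slopes lie in $[-4,4]$. Let $x>\bar x$, and let $t$ attain the minimum at $(x,m)$. Then $\widehat\phi_D\ge t^2\widehat x-2t\widehat m$, so
\[
\widehat\phi_D\,\widehat x\ge(t\widehat x-\widehat m)^2-\widehat m^2\ge-\widehat m^2.
\]
By symmetry, $\widehat\phi_D\,\widehat x\ge-\widehat m^2$ for all pairs. Truncation multiplies $\widehat\phi_D$ by a number in $[0,1]$ and so preserves this inequality. Adding $\widehat m\widehat x$ and taking expectations, with $\widehat m=\E\widehat X$, gives~\eqref{eq:mon}. If $x\ge m/2>0$, the minimizer in $[0,2]$ is $m/x$. If $x<1/2$, then $\phi_{[0,2]}(x,1)\le4x-4<-2$. This proves~\eqref{eq:Psi}.
\end{proof}

\subsection{Estimates with frozen means}

The first lemma turns the averaged inequality~\eqref{eq:mon} into pointwise inequalities. Part~(a) is the analogue of the known fact that displacement monotonicity implies convexity in the state~\cite{GMMZ}.

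\begin{lemma}\label{lem:multiplier}
Under Assumption~\ref{ass:mon}, fix $k$ and $m$, and write $\Delta(\theta)=T_k(\theta,m)-T_k(0,0)$.
\begin{itemize}
\item[(a)] The map $T_k(\cdot,m)$ is monotone.
\item[(b)] There is a vector $\lambda$ with $|\lambda|\le C|m|$ such that, for all $\theta$,
\[
d(\theta):=\Delta(\theta)\cdot\theta-\lambda\cdot(\theta-m)\ge0.
\]
\item[(c)] For $\theta=(x,p)$, the first component satisfies $|\Delta_1(\theta)|\le C(\sqrt{d(\theta)}+|p|+|m|)$. The term $|p|$ is absent when $k=N$.
\end{itemize}
\end{lemma}

The second lemma treats systems without mean-field terms. It is a discrete version of the scalar decoupling method of~\cite{MWZZ}.

\begin{lemma}\label{lem:frozen}
Let $J_k$, $j\le k\le N$, be deterministic, monotone, and $C$-Lipschitz. For each square-integrable $\F_{j-1}$-measurable $x_j$, the system $\theta_k^*=J_k(\theta_k)$, $j\le k\le N$, has a unique solution. Both $\theta_k$ and $\theta_k^*$ are deterministic $A$-Lipschitz functions of $x_k$, and $y_k=U_k(x_k)$ with $U_k$ nondecreasing. If $x_j=0$, then
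\[
\sum_{k=j}^N\|\theta_k\|\le A\max_k|J_k(0)|.
\]
\end{lemma}

\section{Proofs and Extremal Constructions}\label{sec:proofs}

In backward recursions we use the convention $y_{N+1}=0$.

\subsection{Proofs of the frozen estimates}

\begin{proof}[Proof of Lemma~\ref{lem:multiplier}]
(a) Let $\Theta$ equal $\theta$ on an event of probability $s$ and $(m-s\theta)/(1-s)$ elsewhere. Define $\bar\Theta$ from $\bar\theta$ on the same event. Both have mean $m$, so~\eqref{eq:mon} gives
\[
0\le s\,\bigl(T_k(\theta,m)-T_k(\bar\theta,m)\bigr)\cdot\widehat\theta+\frac{Cs^2}{1-s}|\widehat\theta|^2.
\]
Divide by $s$ and let $s\downarrow0$.

(b) Put $q(\theta)=\Delta(\theta)\cdot\theta$. Let $\check q(\vartheta)$ be the infimum of the integral of $q$ over finitely supported laws with mean $\vartheta$. Then $\check q$ is convex and $\check q\le q$. Every such law is realized on $\Omega$, so~\eqref{eq:mon} with $\bar\Theta=0$ gives $\check q(m)\ge0$. By convexity, $\check q$ is then finite everywhere. Any subgradient $\lambda$ of $\check q$ at $m$ satisfies $q(\theta)\ge\lambda\cdot(\theta-m)$. If $\lambda\ne0$, the choice $\theta=m+s\lambda/|\lambda|$ gives $s|\lambda|\le C(|m|+s)^2$. Take $s=|m|$, or let $s\downarrow0$ if $m=0$.

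(c) If $|x|\le|p|+|m|$, the Lipschitz bound suffices. Otherwise $|\Delta|$ and $|\theta-m|$ are at most $C|x|$. Solving the definition of $d$ for $\Delta_1x$ gives $|\Delta_1|\le d/|x|+C(|p|+|m|)$. Combine this with $|\Delta_1|\le C|x|$ and $\min\{d/|x|,|x|\}\le\sqrt d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:frozen}]
Start from $U_N=J_N$. Suppose that $y_{k+1}=U_{k+1}(x_{k+1})$, with $U_{k+1}$ nondecreasing and $\ell$-Lipschitz, $\ell\ge1$. By independence, $p_k=W(b_k,\sigma_k)$, where
\[
W(v)=\E[U_{k+1}(v_1+v_2w)(1,w)],\qquad v\in\R^2.
\]
Since $U_{k+1}$ is scalar, $\widehat U\widehat x\ge\widehat U^2/\ell$. Bessel's inequality then gives $\widehat W\cdot\widehat v\ge|\widehat W|^2/\ell$.

Write $J_k=(J^x,J^p)$. Given $x_k=x$, step $k$ amounts to $p=W(v)$ and $v=-J^p(x,p)$, that is,
\[
0\in W^{-1}(p)+J^p(x,p).
\]
The first operator is maximal monotone and strongly monotone. The second is monotone, Lipschitz, and everywhere defined. Such a sum has exactly one zero \cite[Chapter~II]{Brezis}. For two values of $x$, monotonicity of $J^p(x,\cdot)$ gives
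\[
|\widehat p|^2/\ell\le\widehat v\cdot\widehat p\le C|\widehat x||\widehat p|.
\]
Thus $p$, $v$, and $U_k(x):=J^x(x,p)$ are $C\ell$-Lipschitz in $x$. Monotonicity of $J_k$ gives $\widehat U_k\widehat x\ge\widehat v\cdot\widehat p\ge0$. This completes the backward induction, and forward recursion from $x_j$ produces the unique solution.

Now let $x_j=0$, $s=\max_k|J_k(0)|$, and $\Sigma=\sum_k\|\theta_k\|$. By~\eqref{eq:duality}, the nonnegative numbers $\E[(J_k(\theta_k)-J_k(0))\cdot\theta_k]$ have sum at most $s\Sigma$. Lemma~\ref{lem:multiplier}(c), applied to $J_k$ with $m=\lambda=0$, and the Lipschitz bound give
\[
\|y_k\|\le C\bigl(s+\sqrt{s\Sigma}+\|y_{k+1}\|\bigr),\qquad
\|x_{k+1}\|\le C\bigl(s+\|x_k\|+\|y_{k+1}\|\bigr).
\]
Hence $\Sigma\le A(s+\sqrt{s\Sigma})$, which implies $\Sigma\le As$.
\end{proof}

\subsection{Upper bounds}

\begin{lemma}[Estimate without domination]\label{lem:tail}
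We have $\Ka(N,L,0)\le A/\tau(A)^2$.
\end{lemma}

\begin{proof}
Take a nonzero solution of a system in $\mathcal C_0(N,L)$. The class is invariant under the rescaling $T_k\mapsto t^{-1}T_k(t\,\cdot,t\,\cdot)$, $\Lambda\mapsto t^{-1}\Lambda(t\,\cdot)$, so we may assume $S(x,y)=1$. Put $\varepsilon=\sqrt I$. Let $0<\eta<1$ and $r=2/\eta^2$, and suppose that
\begin{equation}\label{eq:small}
\tau(r)>0,\qquad\varepsilon\le\eta^2\tau(r).
\end{equation}
We show that $1\le A_0\eta$ for a constant $A_0=C^N$ independent of $\eta$. Note that $\tau\le1$, so $\varepsilon\le\eta^2$.

\emph{Step 1: dissipation.}
Let $m_k=\E\theta_k$ and $s_k=T_k(0,0)$. Take $\lambda_k$ and $d_k$ from Lemma~\ref{lem:multiplier} at $m=m_k$. We have $y_0^2+\sum_k|m_k|^2\le1$ and $x_0y_0\le\Lambda(0)y_0$. Hence~\eqref{eq:duality} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:dissipation}
\sum_{k=0}^N\E d_k(\theta_k)=x_0y_0-\sum_{k=0}^Ns_k\cdot m_k\le\varepsilon,
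\qquad|\E[x_jy_j]|\le2\varepsilon\quad(0\le j\le N).
\end{equation}
By Lemma~\ref{lem:multiplier}(a), Lemma~\ref{lem:frozen} applies to $J_k=T_k(\cdot,m_k)$. Thus $y_k=U_k(x_k)$, with $U_k$ nondecreasing and $A$-Lipschitz.

\emph{Step 2: comparison with a shifted system.}
Fix $1\le j\le N$, put $e_k=s_k+\lambda_k$, and define
\[
V_j=\sum_{k\ge j}\E[d_k(\theta_k)\mid\F_{j-1}],\qquad
H_j=\sum_{k\ge j}\E[e_k\cdot\theta_k\mid\F_{j-1}].
\]
Then $V_j\ge0$ and $\E V_j\le\varepsilon$. Since $\lambda_k\cdot m_k=d_k(0)\ge0$, identity~\eqref{eq:duality} gives
\begin{equation}\label{eq:first}
x_jy_j\le V_j+H_j.
\end{equation}
Let $(\widetilde x,\widetilde y)$ be the solution from Lemma~\ref{lem:frozen} with
\[
\widetilde x_j=0,\qquad J_k=T_k(\cdot,m_k)-2e_k.
\]
It is independent of $\F_{j-1}$, and $\widetilde y_j$ is a constant. Since $|e_k|$ and $|J_k(0)|$ are at most $C$, we have $\sum_k\|\widetilde\theta_k\|\le A$. Apply~\eqref{eq:duality} to the difference of the two solutions. Monotonicity of $T_k(\cdot,m_k)$ yields
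\[
x_j(y_j-\widetilde y_j)\ge2\sum_{k\ge j}\E[e_k\cdot(\theta_k-\widetilde\theta_k)\mid\F_{j-1}]\ge2H_j-A.
\]
Subtracting this from twice~\eqref{eq:first} eliminates $H_j$:
\begin{equation}\label{eq:reflection}
x_j\bigl(U_j(x_j)+\widetilde y_j\bigr)\le2V_j+A\qquad\text{a.s.}
\end{equation}

\emph{Step 3: the two tails control $z'_j$.}
Condition on $\F_{j-2}$, and write $\E'$ for the conditional expectation. Then $x_j=b+\sigma w$, where $b=b_{j-1}$ and $\sigma=\sigma_{j-1}$ are fixed and $w=w_{j-1}$. If $|\sigma|\le\eta$, the Lipschitz bound on $U_j$ gives $|z'_j|\le A\eta$. The event $\{|b|>1/\eta\}$ has probability at most $\eta^2$, so it contributes at most $\eta$ to $\E|z'_j|$.

It remains to treat $|\sigma|>\eta$ and $|b|\le1/\eta$. The function
\[
u(t)=\operatorname{sgn}(\sigma)\bigl(U_j(b+\sigma t)+\widetilde y_j\bigr)
\]
is nondecreasing, and $|z'_j|=\E'[wu(w)]$ because $\E w=0$. On $\{|w|>r\}$ we have $x_j/(\sigma w)\ge1/2$. Therefore~\eqref{eq:reflection} gives
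\begin{equation}\label{eq:outside}
wu(w)\le(4V_j+2A)/\eta\qquad\text{on }\{|w|>r\}.
\end{equation}
Integrate over $\{w>r\}$, where $u(w)\ge u(r)$. Then divide by $\E[w;w>r]$, which is at least $\tau(r)$ and at least $r\,\mathbb P(w>r)$. The result is
\[
u(r)\le\delta:=\frac{4\E'V_j}{\eta\tau(r)}+A\eta.
\]
The lower tail gives $-u(-r)\le\delta$ in the same way. Since $u$ is nondecreasing, $|u|\le\delta$ on $[-r,r]$. Also, \eqref{eq:outside} and $\mathbb P(|w|>r)\le1/r$ give $\E'[wu(w);|w|>r]\le\delta$. Hence $|z'_j|\le2\delta$. Combining the three cases and using~\eqref{eq:small},
\begin{equation}\label{eq:z}
\E|z'_j|\le A\eta+\frac{8\varepsilon}{\eta\tau(r)}\le A\eta.
\end{equation}

\emph{Step 4: covariances.}
Let $c_k=\Cov(x_k,y_k)$, so that $c_0=0$. For $k<N$, Lemma~\ref{lem:multiplier}(a) gives
\[
0\le\E\bigl[(\theta_k^*-T_k(m_k,m_k))\cdot(\theta_k-m_k)\bigr]
=c_k-\Cov(b_k,y'_{k+1})-\Cov(\sigma_k,z'_{k+1}).
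\]
The right side equals $c_k-c_{k+1}+\E\sigma_k\,\E z'_{k+1}$, and $|\E\sigma_k|\le1$. Thus~\eqref{eq:z} implies $c_k\le A\eta$ for all $k$. Applying $\widehat U_k^{\,2}\le A\widehat U_k\widehat x$ to two independent copies of $x_k$ gives $\Var y_k\le Ac_k$. With~\eqref{eq:dissipation}, we obtain
\begin{equation}\label{eq:product}
\Var y_k\le A\eta,\qquad|\E x_k|\,|\E y_k|\le2\varepsilon+c_k\le A\eta.
\end{equation}

\emph{Step 5: closure.}
At each $k$, one of $|\E y_k|$ and $|\E x_k|$ is at most $A\sqrt\eta$. In the first case, \eqref{eq:product} gives $\|y_k\|\le A\sqrt\eta$. In the second case, use Lemma~\ref{lem:multiplier}(c) and~\eqref{eq:dissipation}, which give
\[
\|y_k\|\le\varepsilon+C\bigl(\sqrt\varepsilon+\|y_{k+1}\|+|\E x_k|\bigr).
\]
In both cases $\|y_k\|\le C\|y_{k+1}\|+A\sqrt\eta$. Backward iteration yields $\max_k\|y_k\|\le A\sqrt\eta$. The initial condition and the forward recursion then yield the same bound for $x$. Consequently $1=S(x,y)\le A_0\eta$, where we may take $A_0\ge1$.

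For $\eta=1/(2A_0)$ and $r=8A_0^2$, condition~\eqref{eq:small} must therefore fail. Thus $\varepsilon\ge2\tau(r)/r$, and $\Ka(N,L,0)\le r^2/(4\tau(r)^2)$. The lemma follows because $\tau$ is nonincreasing.
\end{proof}

\begin{lemma}[Estimate with domination]\label{lem:dom}
For $0<\mu\le1$, we have $\Ks(N,L,\mu)\le A\mu^{-6}$.
\end{lemma}

\begin{proof}
This is the argument of \cite[Lemma~5]{ZMT}, with the powers of $\mu$ recorded. Let $\widehat S=S(\widehat x,\widehat y)$ and $Q=|M\widehat y_0|^2+\sum_{k<N}\|\mathcal B_k\|^2$, with $\mathcal B_k$ evaluated at $\widehat\theta_k$. Duality and coercivity give $\mu Q\le(\widehat I\,\widehat S)^{1/2}$. Put $s=\widehat I^{1/2}+Q^{1/2}/\mu$. Domination and the Lipschitz bounds give
\[
|\widehat x_0|\le s,\qquad\|\widehat x_{k+1}\|\le C(\|\widehat x_k\|+s),\qquad
\|\widehat y_k\|\le C(\|\widehat y_{k+1}\|+\|\widehat x_k\|+s).
\]
Therefore
\[
\widehat S\le A(\widehat I+\mu^{-2}Q)\le A\bigl(\widehat I+\mu^{-3}(\widehat I\,\widehat S)^{1/2}\bigr),
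\]
and Young's inequality completes the proof.
\end{proof}

\begin{remark}\label{rem:exponent}
In the proof of \cite[Lemma~5]{ZMT}, the factor $\mu^{-2}$ in front of $Q$ does not appear in the final absorption. If the closure constant there is taken to be independent of $\mu$, this produces $\mu^{-2}$ in place of $\mu^{-6}$. Theorem~\ref{thm:stability} shows that the exponent $6$ cannot be lowered. The statement of \cite[Theorem~1]{ZMT} allows arbitrary dependence on $\mu$ and is unaffected.
\end{remark}

\subsection{A nearly resonant system}

Fix $r>0$. Changing the signs of $w$, $\sigma$, and $z$ preserves the classes $\mathcal C_\mu$. We may therefore assume in this subsection that the lower tail attains the minimum in~\eqref{eq:tau}. Put
\[
X=1+\frac{w_0}{2r},\qquad Y=\Psi^\flat(X,1),\qquad\pi_0=\E Y,\qquad\pi_1=\E[Yw_0].
\]
By~\eqref{eq:Psi}, $Y$ has the sign of $w_0$, and $|Y|\le|w_0|/r$. Also $XY=X-\min\{1,2X\}$. Hence
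\begin{equation}\label{eq:moments}
|\pi_0|\le\frac1r,\qquad0<\pi_1\le\frac1r,\qquad
\E[XY]=\pi_0+\frac{\pi_1}{2r}=\E(1-2X)^+\le\frac{\tau(r)}r.
\end{equation}
For $\varrho\ge1$ and $\epsilon\ge0$, put $R=\varrho^{N-1}$ and
\[
\kappa=\frac1{R^2\pi_1},\qquad\psi=\epsilon R\pi_0,\qquad\gamma=\kappa R\,\E[XY]+\epsilon R\pi_1.
\]
With $\theta=(x,y,z)$, consider the coefficients
\begin{equation}\label{eq:resonant}
\begin{aligned}
\Lambda&=0,& T_0&=(0,\ \epsilon y-\kappa z-\psi,\ \kappa y+\epsilon z-\gamma),\\
T_N&=\Psi^\flat,\qquad& T_k&=\varrho\,(y,-x,0)\quad(1\le k<N).
\end{aligned}
\end{equation}
This system is monotone, and it is solved by
\begin{equation}\label{eq:ray}
x_0=y_0=0,\qquad x_k=\varrho^{k-N}X,\qquad y_k=\varrho^{N-k}Y\quad(1\le k\le N).
\end{equation}
Indeed, $p_0=R(\pi_0,\pi_1)$, which gives $b_0=1/R$ and $\sigma_0=1/(2rR)$. The later steps hold because $X$ and $Y$ are $\F_0$-measurable and $\E X=1$.

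\begin{lemma}[Nonexistence]\label{lem:none}
Suppose $\tau(r)=0$. In~\eqref{eq:resonant}, take $\epsilon=\psi=0$, replace $\Psi^\flat$ by $\Psi$, and replace $\gamma$ by $1$. The resulting system lies in $\mathcal C_0(N,\max\{4,\varrho,\kappa\})$ and has no solution.
\end{lemma}

\begin{proof}
Membership follows from Example~\ref{ex:terminal}. Here $X\ge1/2$, so $Y=\Psi(X,1)$ and $\E[XY]=0$. By homogeneity, $t(x,y)$ solves the same system with $\gamma=0$ for every $t>0$, where $(x,y)$ is given by~\eqref{eq:ray}. Suppose that $(\bar x,\bar y)$ solves it with $\gamma=1$. Apply~\eqref{eq:duality} at $j=0$ to $(\bar x,\bar y)-t(x,y)$. The left side is zero, and monotonicity gives $\bar z'_1-tR\pi_1\ge0$. This fails for large $t$.
\end{proof}

\subsection{Nonuniqueness for an arbitrary law}

The preceding construction uses a state of one sign that is affine in $w_0$. For an arbitrary law we insert one nonlinear step, which converts $m+w_0$ into $m\,h(w_0)$ with $h$ bounded and positive.

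Let $g(u)$ be the projection of $u-u_0$ onto $[-\frac1{10},\frac1{10}]$, and let $h=1/(1-g)$. As $u_0$ runs over $\R$, the mean $\E h(w)$ varies continuously, with limits $10/9$ and $10/11$. Choose $u_0$ so that $\E h(w)=1$. Then $h(w)$ is not constant, since otherwise $w=u_0$ almost surely. As $h$ is nondecreasing, $\E[wh(w)]>0$.

\begin{lemma}[Conversion step]\label{lem:conversion}
There are a deterministic Lipschitz map $T_1$ satisfying~\eqref{eq:mon} and a Lipschitz function $\chi$ with the following property. The map $T_1$ depends only on $x$, $y$, and the mean $\bar x$ of the state. For $u\in\R$ and $m\in[0,1]$, its value at $(x,y,\bar x)=(m+u,\,mg(u),\,m)$ is
\[
\bigl(\chi(u)+m(h(u)-1),\ -mh(u),\ 0\bigr).
\]
\end{lemma}

\begin{proof}
Let $a=100/99$ and $\alpha(s)=1/(1-s)-a(1+s)$ for $|s|\le1/10$. Then $\alpha(\pm\frac1{10})=0$, $|\alpha|\le1/50$, and $|\alpha'|\le1/4$. For $(u,q,m)\in\R^2\times[0,1]$, write $g=g(u)$ and define
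\begin{align*}
P&=-\int_0^ug(s)h(s)\,ds+a(1+g)q+\alpha(g)\sin q,\\
H&=P_q=h(u)+\alpha(g)(\cos q-1),\\
G&=aq+\alpha'(g)\sin q+g\alpha(g)(\cos q-1)-mH,\\
F&=P-gG.
\end{align*}
The term $agq$ cancels in $F$, so $F$ and $G$ are Lipschitz. The bounds on $\alpha$ give $G_q\ge1/2$. Away from the two corners of $g$,
\begin{equation}\label{eq:transport}
P_u+gH=g'(G+mH).
\end{equation}
Where $g'=1$, this follows by differentiation. Where $g'=0$, we have $\alpha(g)=0$ and both sides vanish.

Use the coordinates $x=u+m$ and $y=q+mg(u)$. Along a path,
\[
\dot F\dot x+\dot G\dot y=(\dot F+g\dot G)\dot m+\dot F\dot u+\dot G(\dot q+mg'\dot u).
\]
By~\eqref{eq:transport}, the first term on the right is
\[
(\dot P-g'G\dot u)\dot m=H\bigl(\dot q+(mg'-g)\dot u\bigr)\dot m.
\]
Since $F_m=gH$ and $G_m=-H$, it cancels the multiples of $\dot m$ in the other two terms. What remains is
\[
(F_u\dot u+F_q\dot q)\dot u+(G_u\dot u+G_q\dot q)(\dot q+mg'\dot u)\ge-\lambda\dot u^2.
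\]
Here $\lambda>0$ is an absolute constant, because $G_q\ge1/2$ and all the derivatives are bounded. Integration along straight segments in $(x,y,m)$ gives
\[
\widehat F\widehat x+\widehat G\widehat y\ge-\lambda\widehat u^2.
\]
This holds first for $\widehat u\ne0$, when the segment meets the corners at most twice, and then for all pairs by continuity.

Now let $m$ be the projection of $\bar x$ onto $[0,1]$. Put $u=x-m$ and $q=y-mg(u)$, and set $T_1=(\lambda u+F,\,G,\,0)$. This map is Lipschitz. The left side of~\eqref{eq:mon} is at least
\[
\lambda\E[\widehat u(\widehat X-\widehat u)]=\lambda\widehat m(\E\widehat X-\widehat m)\ge0,
\]
since the projection is nondecreasing and $1$-Lipschitz. At $q=0$ we have $G=-mh$ and $F=P(u,0)+m(h-1)$. Thus $\chi(u)=\lambda u+P(u,0)$ has the required property.
\end{proof}

\subsection{Completion of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:apriori}]
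(i) Lemmas~\ref{lem:tail} and~\ref{lem:dom} give
\[
\Ka\le\frac A{\max\{\mu^3,\tau(A)\}^2}\le\mathcal K_\mu(4A).
\]
For existence, replace $T_k$ by $T_k+\epsilon\theta$ and $\Lambda$ by $\Lambda-\epsilon y$, where $0<\epsilon\le1$. The new system has the same $I$. It belongs to $\mathcal C_{\mu'}(N,L+1)$ for small $\mu'>0$, with $M=\beta=1/2$. It therefore has a solution $(x^\epsilon,y^\epsilon)$. Choose $C$ large enough for Lemma~\ref{lem:tail} with $L+1$ in place of $L$. If $\tau(C^N)>0$, these solutions are bounded in $L^2$.

By Lemma~\ref{lem:frozen}, the variables $y_k^\epsilon,b_k^\epsilon,\sigma_k^\epsilon$ are deterministic $A$-Lipschitz functions of $x_k^\epsilon$. The $L^2$ bound controls the values of these functions at zero. Along a sequence $\epsilon\downarrow0$, the functions converge locally uniformly and the numbers $x_0^\epsilon$ converge. Hence $(x^\epsilon,y^\epsilon)$ converges almost surely. It is dominated by a multiple of $\prod_{k<N}(1+|w_k|)\in L^2$, so it also converges in $L^2$. The limit solves~\eqref{eq:system}.

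(ii) In~\eqref{eq:resonant}, take $\varrho=L$ and $\epsilon=\mu^3/4$, so that $R^2=24r$. On $\{|w_0|\le r\}$ we have $Yw_0=w_0^2/(2rX)\ge w_0^2/(3r)$. Thus $\pi_1\ge1/(6r)$ and $\kappa\le1/4$. For $\mu>0$, take $\beta=\mu/2$ at step $0$, and let all other matrices vanish. Then $\epsilon=\mu\beta^2$ and $(\kappa^2+\epsilon^2)^{1/2}\le\beta/\mu$. The system therefore lies in $\mathcal C_\mu(N,L)$, as it also does for $\mu=0$. By~\eqref{eq:moments},
\[
|\psi|,|\gamma|\le\frac R{4r}\bigl(\mu^3+\tau(r)\bigr),\qquad
I=\psi^2+\gamma^2\le\frac3r\bigl(\mu^3+\tau(r)\bigr)^2.
\]
The solution~\eqref{eq:ray} has $S\ge\|X\|^2\ge1$, which proves the lower bound. If $\tau(r)=0$, apply Lemma~\ref{lem:none}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
If $w$ is unbounded on both sides, then $\tau>0$ everywhere and Theorem~\ref{thm:apriori}(i) applies. Otherwise $\tau(r)=0$ for some $r>0$, and Lemma~\ref{lem:none} applies with $\varrho=1$.
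\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
Put $\kappa=1/\E[wh(w)]$. Take $\Lambda=0$ and, at step $0$,
\[
f=0,\qquad b=\kappa\bigl(z-\E[w\chi(w)]\bigr),\qquad\sigma=1-\kappa\bigl(y-\E\chi(w)\bigr).
\]
Take $T_1$ from Lemma~\ref{lem:conversion}, $T_k=(y,-x,0)$ for $2\le k<N$, and $T_N=\Psi$. This system lies in $\mathcal C_0(N,L_0-1)$ for some $L_0$ depending only on the law of $w$. For $m\in[0,1]$, define $\zeta^m=(x,y)$ by $x_0=y_0=0$ and
\begin{align*}
x_1&=m+w_0,&y_1&=\chi(w_0)+m(h(w_0)-1),\\
x_k&=mh(w_0),&y_k&=mg(w_0)\qquad(2\le k\le N).
\end{align*}
Then $y'_1=\E\chi(w)$ and $z'_1=\E[w\chi(w)]+m/\kappa$, so step $0$ holds. Step $1$ is Lemma~\ref{lem:conversion}, and the later steps leave $x$ and $y$ unchanged. The terminal condition follows from~\eqref{eq:Psi}, since $\E h(w)=1$, $h\ge1/2$, and $g=1-1/h$. Thus every $\zeta^m$ is a solution.

Let $0<\mu\le\mu_0:=1/(4L_0)$, $\beta=2L_0\mu$, and $\epsilon=\mu\beta^2=4L_0^2\mu^3$. Add $\epsilon(0,y,z)$ to every $T_k$ with $k<N$. The new coefficients are $L_0$-Lipschitz, which gives Assumption~\ref{ass:dom}(ii) because $\beta/\mu=2L_0$. The added term gives~(iii), and~(i) holds with $M=0$. The new system thus lies in $\mathcal C_\mu(N,L_0)$ and has a solution $\zeta$. When $\zeta$ is compared with $\zeta^m$, we have $\widehat I\le\epsilon^2S(\zeta^m)$. The triangle inequality yields
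\[
1\le S(\zeta^1-\zeta^0)^{1/2}\le4L_0^2\mu^3\,\Ks^{1/2}\bigl(S(\zeta^0)^{1/2}+S(\zeta^1)^{1/2}\bigr).
\]
This is the lower bound. The upper bound is Lemma~\ref{lem:dom}.
\end{proof}

\section{Binary Scenario-Tree Illustration}\label{sec:tree}

Take $N=1$, $\Lambda=f=0$, and $\gamma\in\R$, and consider
\begin{equation}\label{eq:binary}
x_1=\tfrac32z'_1+\bigl(\gamma-\tfrac32y'_1\bigr)w_0,\qquad
y_1=\min\{u,u/9\},\qquad u=4x_1-3\E x_1.
\end{equation}
The terminal map is the marginal cost of a quadratic buffer penalty. The target is $\frac34\E x_1$, and shortage is weighted nine times as heavily as surplus. This map is $m+\phi_D$ with $D=\{2/3,2\}$, so the system belongs to $\mathcal C_0(1,4)$.

Let $w_0=\pm1$ with equal probabilities, and mark the two nodes by superscripts. The forward equation gives
\[
u^+=4\gamma-\tfrac94y^+-\tfrac{15}4y^-,\qquad
u^-=-4\gamma+\tfrac{15}4y^++\tfrac94y^-.
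\]
Consequently
\[
(u^+-9y^+)+3(u^--y^-)=-8\gamma.
\]
The terminal condition says that $u^\pm=\max\{y^\pm,9y^\pm\}$, so both brackets are nonnegative. There is therefore no solution for $\gamma>0$. For $\gamma=0$, the solutions form the ray $(y^+,y^-)=t(1,-3)$, $t\ge0$.

With a Gaussian innovation, Theorem~\ref{thm:criterion} shows that~\eqref{eq:binary} is solvable for every $\gamma$. Replacing the innovation by a binary one with the same first three moments thus destroys solvability.

\section{Scope and Limitations}\label{sec:scope}

\emph{Dimension one is needed.} Let $J$ be the rotation of $\R^2$ by a right angle, and let $\xi\ne0$. The monotone system $x_1=\xi-Jy'_1$, $y_1=Jx_1$ reduces to $x_1=\xi+x_1$. It has no solution, whatever the innovation law.

\emph{Deterministic coefficients are needed.} Take $h=h(w_0)$ and $\kappa$ as in the proof of Theorem~\ref{thm:stability}. With $x_0=y_0=0$, consider
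\[
x_1=\kappa z'_1+(\gamma-\kappa y'_1)w_0,\quad x_2=hx_1,\quad y_1=hy'_2,\quad
y_2=\frac{x_2}{h^2}+\Bigl(1-\frac2h\Bigr)\E x_2.
\]
This system is monotone, since its terminal pairing is $\E(\widehat x_2/h-\E\widehat x_2)^2$. For $\gamma=0$, it is solved by all multiples of $(x_1,x_2,y_1,y_2)=(1,h,h-1,1-1/h)$. The argument of Lemma~\ref{lem:none} then excludes a solution for $\gamma=1$, again for every law.

\emph{Innovations and interaction.} The existence proof uses independence of the innovations, an atomless underlying space, and interaction through first moments. General martingale differences, dependence on the full law, and continuous time are not treated.

\emph{Sharpness.} The bounds concern the worst case over each class. The exponent of $\mu$ is exact, but the exponential bases in Theorem~\ref{thm:apriori}(i) and~(ii) differ. The lower bounds are stated for forward domination. Theorem~\ref{thm:stability} makes no claim for $N=1$.

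\section{Conclusion}\label{sec:conclusion}

For scalar first-moment systems with deterministic Lipschitz coefficients and i.i.d.\ innovations, the conclusions of the domination--monotonicity theorem fall into two groups. Existence and the a priori bound hold on all horizons without domination exactly when the innovation is unbounded on both sides, and the lighter tail governs the size of the constant. Uniqueness and stability need more than monotonicity under every innovation law. For $N\ge2$ and large Lipschitz bounds, the stability constant under forward domination has exact order $\mu^{-6}$.

\begin{thebibliography}{99}\small
\bibitem{Brezis} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.
\bibitem{CD} R. Carmona, F. Delarue, Mean field forward-backward stochastic differential equations, \emph{Electron. Commun. Probab.} 18 (2013); arXiv:1211.4186.
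\bibitem{GMMZ} W. Gangbo, A. R. M\'esz\'aros, C. Mou, J. Zhang, Mean field games master equations with nonseparable Hamiltonians and displacement monotonicity, \emph{Ann. Probab.} 50 (2022).
\bibitem{HP} Y. Hu, S. Peng, Solution of forward-backward stochastic differential equations, \emph{Probab. Theory Related Fields} 103 (1995) 273--283.
\bibitem{HL} T. Hua, P. Luo, Well-posedness for a class of mean field type FBSDEs and classical solutions of related master equations, arXiv:2307.11536.
\bibitem{JL} S. Ji, H. Liu, Solvability of one kind of forward-backward stochastic difference equations, arXiv:1901.02143.
\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs---a unified approach, \emph{Ann. Appl. Probab.} 25 (2015) 2168--2214.
\bibitem{Niu} Z. Niu, Q. Meng, X. Li, M. Tang, Fully coupled nonlinear FBS$\Delta$Es: solvability and LQ control insights, arXiv:2410.01749.
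\bibitem{PW} S. Peng, Z. Wu, Fully coupled forward-backward stochastic differential equations and applications to optimal control, \emph{SIAM J. Control Optim.} 37 (1999) 825--843.
\bibitem{TY} R. Tian, Z. Yu, Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems, \emph{SIAM J. Control Optim.} 61 (2023).
\bibitem{Wang} D. Wang, Solution to a McKean--Vlasov forward-backward stochastic difference equation and applications to optimal control with law-delay, arXiv:2608.26424.
\bibitem{Wu} H. Wu, Extended MF-FBSDEs with nonlinear domination-monotonicity conditions and stochastic optimal controls of linear system with quadruple controls, arXiv:2605.09374.
\bibitem{Yu} Z. Yu, On forward-backward stochastic differential equations in a domination-monotonicity framework, \emph{Appl. Math. Optim.} 85 (2022).
\bibitem{ZMT} Y. Zheng, Q. Meng, M. Tang, Fully coupled nonlinear mean-field FBS$\Delta$Es: solvability and an LQ buffer-adjustment illustration, arXiv:2610.02467.
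\end{thebibliography}

\end{document}
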